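# A Short Proof of Local Linear Convergence for an Outer Approximation Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lu and Singh proved the local Q-linear convergence of a method for variational inequalities that projects onto the linearization of smooth convex constraints. Their theorem assumes a positive definite Jacobian and linearly independent active gradients at the solution, and a constant step length below an explicit bound. We give a short elementary proof under the same hypotheses, with the same bound and rate. It applies nonexpansiveness of the projection to one explicit comparison point, and needs neither sensitivity analysis nor strict complementarity.

**Keywords:** variational inequality, linearized constraints, nonexpansive map, linear convergence

**AMS classification:** 65K15, 90C33

## 1 Introduction

This paper concerns variational inequalities in $\mathbb R^n$ with a $C^1$ mapping and finitely many convex $C^2$ inequality constraints. Projecting onto the feasible set of such a problem can be expensive. The method studied here projects onto the polyhedron obtained by linearizing the constraints at the current iterate, so each iteration is a quadratic program.

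Fukushima used linearized constraints for convex programs in [1], and projections onto halfspaces for variational inequalities in [2]. Taji and Fukushima [3] combined linearized constraints with a merit function. Lu and Singh [4, Theorem 3.2] proved local Q-linear convergence for an explicit range of constant step lengths. They assumed that, at the solution, the linear independence constraint qualification (LICQ) holds and the Jacobian of the mapping is positive definite.

The difficulty is that the polyhedron moves with the iterate. Lu and Singh write the optimality conditions of the projection as a parametric variational inequality in primal and dual variables. They apply Robinson's results on strong regularity [5] and normal maps [6] to show that its solution is B-differentiable. They then identify the B-derivative with a projection onto a critical cone. Theirs is the only proof of the full theorem that we know of.

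Related results for optimization problems appear in the literature on sequential quadratic programming (SQP). Torrisi, Grammatico, Smith and Morari [7, Theorem 4.1] assume strict complementarity, use a perturbation theorem to fix the active set, and differentiate a formula for the multipliers of the subproblem. Frey, Kiessling, Baumgärtner and Diehl [8] also assume strict complementarity, and use the implicit function theorem. Bai and Mei [9] treat equality constraints, for which the iterate has a closed form. These arguments rely on a smooth iteration map, which the hypotheses of [4] do not provide (Example 4.1). For local analyses of Newton-type and SQP methods without strict complementarity, see Bonnans [10] and Nurkanović [11]. The earlier article [12], of which we have seen only the abstract, reports local linear convergence of a method for variational inequalities under second-order sufficient conditions.

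Our aim is to prove the theorem of Lu and Singh without studying how a projection depends on its set. For an iterate $x$ near the solution $x^*$, we write down a point $z$ of the current polyhedron at distance $o(\|x-x^*\|)$ from $x^*$. The multiplier of the original problem supplies an exact normal vector to the polyhedron at $z$. Thus $z$ and the next iterate are projections of two known points onto the *same* set, and nonexpansiveness gives the required estimate. We never use the multipliers or the active set of the subproblem.

The ingredients are familiar. Comparing two projections is the classical argument for a fixed feasible set [13, Section 12.1]. The formula for $z$ is a least-norm correction, like the second-order corrections of SQP [14, Chapter 15]. For equality constraints, $z-x^*$ is the normal component of the error estimated in [9, Section 4.2]. What we add is the use of $z$ as the comparison point for inequality constraints. The final passage from the one-step estimate to convergence is standard and follows [4].

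Section 2 states the algorithm and two textbook facts. Section 3 contains the whole proof, Section 4 gives three examples, and Section 5 concludes.

## 2 The Algorithm

Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, and let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex and $C^2$. Suppose that
$$S:=\{x\in\mathbb R^n \mid g_i(x)\le 0,\ i=1,\dots,m\}$$
is nonempty. We seek $x^*\in S$ with
$$\langle F(x^*),u-x^*\rangle\ge 0\quad\text{for all }u\in S. \tag{1}$$

For $x,u\in\mathbb R^n$, put
$$\ell_i(x,u):=g_i(x)+\langle\nabla g_i(x),u-x\rangle,\qquad S(x):=\{u\mid \ell_i(x,u)\le0,\ i=1,\dots,m\}.$$
Convexity gives $S\subset S(x)$, so the polyhedron $S(x)$ is nonempty.

Fix a symmetric positive definite matrix $D$. We write $\|v\|_D:=(v^TDv)^{1/2}$, and use the same symbol for the induced matrix norm. For a nonempty closed convex set $C$, let $\Pi_{C,D}(y)$ be the point of $C$ nearest to $y$ in this norm.

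**Algorithm.** Given $x_0\in\mathbb R^n$, repeat the following for $k=0,1,\dots$

*Step 1.* Select $t_k>0$ and compute
$$x_{k+1}=\Pi_{S(x_k),D}\big(x_k-t_kD^{-1}F(x_k)\big).$$

*Step 2.* Terminate if $x_{k+1}=x_k$.

The first fact we need is the usual characterization of a projection: for $p\in C$,
$$p=\Pi_{C,D}(y)\iff \langle D(y-p),u-p\rangle\le0\quad\text{for all }u\in C. \tag{2}$$
If $p,p'$ are the projections of $y,y'$, adding two instances of (2) gives $\|p-p'\|_D^2\le\langle D(y-y'),p-p'\rangle$. Hence the projection is nonexpansive:
$$\|p-p'\|_D\le\|y-y'\|_D. \tag{3}$$

The second fact is needed even to state the theorem. Let $x^*$ solve (1), and put $J:=\{i\mid g_i(x^*)=0\}$. The LICQ says that the vectors $\nabla g_i(x^*)$, $i\in J$, are linearly independent. Since $x^*$ minimizes $\langle F(x^*),\cdot\rangle$ over $S$, under the LICQ the Karush–Kuhn–Tucker theorem [14, Theorem 12.1] gives a unique $\lambda\in\mathbb R^m$ with
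$$F(x^*)+\sum_{i\in J}\lambda_i\nabla g_i(x^*)=0,\qquad \lambda\ge0,\qquad \lambda_i=0\ \text{ for } i\notin J. \tag{4}$$
This is the vector called $\lambda_1^*$ in [4]. Define
$$M:=\nabla F(x^*)+\sum_{i\in J}\lambda_i\nabla^2g_i(x^*). \tag{5}$$
Neither $\nabla F(x^*)$ nor $M$ need be symmetric. We call a matrix $B$ positive definite if $v^TBv>0$ for all $v\neq0$.

## 3 Local Convergence

We begin by estimating a single step.

**Theorem 3.1.** *Suppose that $x^*$ solves (1) and satisfies the LICQ. Fix $t>0$, and put $x^+:=\Pi_{S(x),D}(x-tD^{-1}F(x))$. Then, as $x\to x^*$,*
$$\|x^+-x^*\|_D\le\|(I_n-tD^{-1}M)(x-x^*)\|_D+o(\|x-x^*\|_D). \tag{6}$$

*Proof.* Let $A(x)$ be the matrix with rows $\nabla g_i(x)^T$, $i\in J$, and let $r(x):=(\ell_i(x,x^*))_{i\in J}$. Since $g_i(x^*)=0$ for $i\in J$, Taylor's formula gives $r(x)=o(\|x-x^*\|_D)$. By the LICQ and continuity, $A(x)A(x)^T$ has a bounded inverse for $x$ near $x^*$. Therefore
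$$z:=x^*-A(x)^T\big(A(x)A(x)^T\big)^{-1}r(x)\quad\text{satisfies}\quad z-x^*=o(\|x-x^*\|_D). \tag{7}$$
(If $J$ is empty, take $z:=x^*$.)

By construction, $(\ell_i(x,z))_{i\in J}=r(x)+A(x)(z-x^*)=0$. For $i\notin J$, we have $\ell_i(x,z)\to g_i(x^*)<0$. Hence $z\in S(x)$ for $x$ near $x^*$.

Put $w:=\sum_{i\in J}\lambda_i\nabla g_i(x)$. For every $u\in S(x)$,
$$\langle w,u-z\rangle=\sum_{i\in J}\lambda_i\big(\ell_i(x,u)-\ell_i(x,z)\big)=\sum_{i\in J}\lambda_i\ell_i(x,u)\le0 .$$
By (2), it follows that $z=\Pi_{S(x),D}(z+tD^{-1}w)$. Since $x^+$ is also a projection onto $S(x)$, inequality (3) gives
$$\|x^+-z\|_D\le\|x-z-tD^{-1}(F(x)+w)\|_D. \tag{8}$$

As a function of $x$, the vector $F(x)+w$ vanishes at $x^*$ by (4), and has Jacobian $M$ there by (5). It therefore equals $M(x-x^*)+o(\|x-x^*\|_D)$. By (7), replacing $z$ with $x^*$ changes each side of (8) by $o(\|x-x^*\|_D)$. These two substitutions turn (8) into (6). $\square$

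The main theorem of [4] now follows. We state it together with the rate obtained in the original proof.

**Theorem 3.2** (Lu and Singh). *Suppose that $x^*$ solves (1) and satisfies the LICQ, and that $\nabla F(x^*)$ is positive definite. With $M$ as in (5), put*
$$\mu:=\min_{v\ne0}\frac{v^TMv}{\|v\|_D^2},\qquad L:=\|D^{-1}M\|_D .$$
*These numbers are positive. Let $0<t<2\mu/L^2$, so that*
$$q:=(1-2t\mu+t^2L^2)^{1/2}<1 .$$
*For each $\rho\in(q,1)$, there is a neighborhood $X_0$ of $x^*$ with the following property. If $x_0\in X_0$ and $t_k=t$ for all $k$, then every iterate lies in $X_0$, and*
$$\|x_{k+1}-x^*\|_D\le\rho\,\|x_k-x^*\|_D . \tag{9}$$
*In particular, the iterates converge Q-linearly to $x^*$ in the $D$-norm, and can terminate only at $x^*$.*

*Proof.* The Hessians of the convex functions $g_i$ are positive semidefinite, and $\lambda\ge0$. So $M$ is positive definite, and $\mu,L>0$. For every $v\in\mathbb R^n$,
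$$\|v-tD^{-1}Mv\|_D^2=\|v\|_D^2-2t\,v^TMv+t^2\|D^{-1}Mv\|_D^2\le(1-2t\mu+t^2L^2)\|v\|_D^2 .$$
Thus $q$ is real, and (6) gives $\|x^+-x^*\|_D\le(q+o(1))\|x-x^*\|_D$.

Choose a $D$-norm ball $X_0$ centered at $x^*$ on which $\|x^+-x^*\|_D\le\rho\|x-x^*\|_D$. The map $x\mapsto x^+$ sends $X_0$ into itself, so (9) holds by induction. If $x_{k+1}=x_k$, then (9) forces $x_k=x^*$. $\square$

The same proof allows $t_k$ to vary in a compact interval $T\subset(0,2\mu/L^2)$. Indeed, $z$ and $w$ do not depend on $t$, so the remainder in (6) is uniform over $T$. One then replaces $q$ by its maximum over $T$.

## 4 Examples

The following examples explain the choices made in the proof, which does not depend on them. In each one, $D$ is the identity and $x^*=0$.

**Example 4.1.** Take $n=m=1$, $F(x)=g_1(x)=x$ and $t=1/2$. The hypotheses of Theorem 3.2 hold. The constraint is active and has multiplier zero, so strict complementarity fails. Here
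$$x^+=\min\{x/2,\,0\}.$$
The active set of the subproblem changes in every neighborhood of $x^*$, and the iteration map is not differentiable at $x^*$. The proof of Theorem 3.1 applies without a case distinction, with $z=0$.

**Example 4.2.** For $x=(a,b)\in\mathbb R^2$, take
$$F(x)=(a,\ 2b-1),\qquad g_1(x)=b+a^2/2 .$$
Then $\lambda_1=1$ and $M=2I_2$, so Theorem 3.2 applies for $0<t<1$, with $q=|1-2t|$. We have
$$S(x)=\{u\mid au_1+u_2\le a^2/2\}.$$
If $a\ne0$, then $x^*$ is interior to $S(x)$, so $w=(a,1)$ is not a normal vector there. This is why we move to the boundary point $z=\frac{a^2}{2(1+a^2)}(a,1)$.

For $x$ near $0$, a direct computation gives
$$x^+=x-tF(x)-\alpha\,(a,1),\qquad \alpha=\frac{t+(1-2t)g_1(x)}{1+a^2}.$$
The first coordinate of $x^+$ is $(1-2t+o(1))a$. Taking $b=0$ shows that (9) cannot hold for all nearby starting points with any $\rho<q$.

**Example 4.3.** Add the redundant constraint $g_2(x)=b\le0$ to Example 4.2. The LICQ now fails, but $\lambda=(1,0)$ still satisfies (4). With this multiplier and $t=1/2$, we get $q=0$.

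For $x=(a,0)$ with $a\neq0$, the point to be projected is $(a/2,1/2)$. Its projection onto $\{u\mid u_2\le0\}$ is $(a/2,0)$, which lies in $S(x)$. Hence $x^+=x/2$, and (6) fails. The only point at which both linearized constraints vanish is $z=x/2$, which is not $o(\|x\|)$. So the LICQ in Theorem 3.1 cannot be replaced by the choice of an arbitrary multiplier satisfying (4).

## 5 Conclusions

We have proved the theorem of Lu and Singh under its original hypotheses, with its full range of step lengths and its rate. Once the multiplier is given, the proof consists of solving one linear system, applying nonexpansiveness once, and expanding to first order.

The argument does not produce the B-derivative of the projector computed in [4, Theorem 3.1]. That formula carries more information than the estimate (6), but the convergence theorem does not require it.
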